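# A short proof that ω = 1 is optimal for the block-row SSOR method with two partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kamath and Sameh proved that, for a nonsingular linear system split into two blocks of rows, the spectral radius of the block-row SSOR iteration matrix is smallest at ω = 1. We obtain this theorem from one identity: the unrelaxed forward sweep equals the relaxed forward sweep multiplied on each side by an orthogonal projector. Taking norms finishes the proof. The blocks may have any sizes, and the case of equality shows that no other real ω is optimal. With more than two blocks, each having its own parameter, the same identity shows that setting the first and last parameters to 1 increases no eigenvalue of the iteration matrix.

**Keywords.** Block Kaczmarz method, orthogonal projectors, optimal relaxation parameter, symmetric successive overrelaxation.

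## 1. Introduction

Row projection methods, which go back to Kaczmarz [9], solve a linear system

$$Ax=f, \tag{1.1}$$

with $A$ a real nonsingular $N\times N$ matrix, by enforcing one group of equations at a time. The block-row SSOR method [2] visits the groups in forward and then in reverse order, and scales each correction by a parameter $\omega$. For two groups of equal size, Kamath and Sameh [10] give two results: the method converges for $0<\omega<2$ (their Theorem 2.3), and the spectral radius of its iteration matrix is minimized at $\omega=1$ (their Theorem 2.4). The second result frees their solver of parameters, and it is the subject of this note.

We know of three earlier routes to it.

(i) The proof in [10] diagonalizes each of the two projectors, partitions the transformed iteration matrix into four blocks, and computes a diagonal block $C_{22}$ as a function of $\omega$. It then combines eigenvalue interlacing, the minimization of the spectral radius of $C_{22}$, and a comparison of $C_{22}$ with the full matrix at $\omega=1$.

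(ii) The CS decomposition reduces the iteration matrix to blocks of order at most two, whose eigenvalues can be expressed through principal angles; see [3,6].

(iii) The method is block SSOR applied to $AA^Ty=f$ [2], so the classical theory of red-black orderings applies. There SSOR has the eigenvalues of SOR with parameter $\omega(2-\omega)$, and these are given by Young's eigenvalue relation [4,12]. Alefeld [1] proves a related result for M-matrices.

The proof given here needs no change of basis, interlacing theorem or eigenvalue formula. It uses identity (2.6) below and the submultiplicativity of the spectral norm. Its closest predecessor is (i): the block $C_{22}$ represents the compression of the iteration matrix to the null space of the first projector, which corresponds to the right-hand factor in (2.6). Our observation is that a second projector, applied on the left, removes $\omega$ altogether, so that nothing remains to be computed or minimized. We have not seen this argument elsewhere. The accounts of [3,4,6,12] in this note are from memory, and no proof depends on them.

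Section 2 describes the method and proves both theorems of [10], together with the uniqueness of the optimal parameter. Section 3 treats more partitions. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\rho$ is the spectral radius.

## 2. The projection method

### 2.1. The block-row SSOR iteration

Partition the system as

$$A=\begin{bmatrix}B_1^T\\ B_2^T\end{bmatrix},\qquad f=\begin{bmatrix}f_1\\ f_2\end{bmatrix},$$

where each block contains at least one row. Since $A$ is nonsingular, each $B_i$ has full column rank.

**Algorithm 2.1** (Block-row SSOR)

*Step 1:* Take any $x_0$ and let $k=0$.

*Step 2:* Starting from $z=x_k$, perform for $i=1,2,2,1$ the update

$$z\leftarrow z+\omega B_i(B_i^TB_i)^{-1}(f_i-B_i^Tz).$$

*Step 3:* Let $x_{k+1}=z$, increase $k$ by one, and repeat from Step 2.

Define

$$P_i=B_i(B_i^TB_i)^{-1}B_i^T,\qquad E_i=I-P_i,\qquad Q_i=I-\omega P_i. \tag{2.1}$$

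The matrices $P_i$ and $E_i$ are complementary orthogonal projectors, so $E_iP_i=P_iE_i=0$ and $\|E_i\|\le 1$. Because $B_i^TP_i=B_i^T$ and $A$ is nonsingular,

$$P_1v=P_2v=0\quad\Longrightarrow\quad Av=0\quad\Longrightarrow\quad v=0. \tag{2.2}$$

Let $x$ solve (1.1). Substituting $f_i=B_i^Tx$ in Step 2 shows that each update multiplies the error $z-x$ by $Q_i$. Hence

$$x_{k+1}-x=Q(\omega)(x_k-x),\qquad Q(\omega)=Q_1Q_2Q_2Q_1. \tag{2.3}$$

Write $S(\omega)=Q_2Q_1$ for the matrix of the forward sweep. The $Q_i$ are symmetric, so $Q(\omega)=S(\omega)^TS(\omega)$ and

$$\rho(Q(\omega))=\|Q(\omega)\|=\|S(\omega)\|^2. \tag{2.4}$$

This relation is standard; see, for example, [7, Proposition 10].

### 2.2. Convergence

The convergence theorem is stated in [10] with a reference for its proof. We include the usual argument for completeness. It is not used in Section 2.3.

**Theorem 2.2.** *If $0<\omega<2$, then $\rho(Q(\omega))<1$, and Algorithm 2.1 converges to the solution of (1.1) for every $f$ and $x_0$.*

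**Proof.** The sum $Q_iv=E_iv+(1-\omega)P_iv$ is orthogonal, and $|1-\omega|<1$. Thus either $P_iv=0$ and $Q_iv=v$, or $\|Q_iv\|<\|v\|$. It follows that $\|Q_2Q_1v\|<\|v\|$ unless $P_1v=P_2v=0$, which by (2.2) means $v=0$. The norm of $S(\omega)$ is attained at a unit vector, so it is less than 1. Now apply (2.3) and (2.4). □

### 2.3. The optimal parameter

**Theorem 2.3** (Kamath and Sameh [10, Theorem 2.4]). *For every real $\omega$,*

$$\rho(Q(1))\le\rho(Q(\omega)). \tag{2.5}$$

**Proof.** Since $E_2P_2=0$ and $P_1E_1=0$,

$$E_2\,S(\omega)\,E_1=E_2(I-\omega P_2)(I-\omega P_1)E_1=E_2E_1=S(1). \tag{2.6}$$

As $\|E_1\|,\|E_2\|\le1$, this gives $\|S(1)\|\le\|S(\omega)\|$. By (2.4), this is (2.5). □

The proof in [10] does not discuss whether the minimizer is unique. The case of equality in the argument above settles this.

**Proposition 2.4.** *Equality holds in (2.5) only for $\omega=1$.*

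**Proof.** Suppose that $\|S(\omega)\|=\|S(1)\|$. The matrix $S(1)=E_2E_1$ vanishes on the range of $P_1$. Its norm is therefore attained at a unit vector $v$ in the orthogonal complement of that range, which is a nonzero subspace. Thus $P_1v=0$, and $P_2v\ne0$ by (2.2).

Put $w=S(\omega)v=Q_2v$. By (2.6),

$$\|E_2w\|=\|S(1)v\|=\|S(\omega)\|\ge\|w\|,$$

which forces $P_2w=0$. But $P_2w=(1-\omega)P_2v$, so $\omega=1$. □

The backward sweep matters here because it turns the norm of $S(\omega)$ into a spectral radius. Identity (2.6) does not compare the spectral radii of $S(\omega)$ and $S(1)$, and for the forward sweep alone overrelaxation can improve the asymptotic rate [5,11].

## 3. More partitions and separate parameters

Identity (2.6) involves only the two ends of a sweep. To exploit this, split $A$ into $m\ge2$ nonempty blocks of rows, with $P_i$ and $E_i$ as in (2.1). Give block $i$ its own real parameter $\omega_i$, used in both sweeps. The iteration matrix becomes

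$$Q=S^TS,\qquad S=(I-\omega_mP_m)\cdots(I-\omega_1P_1).$$

Let $\lambda_j$ and $\sigma_j$ denote the $j$th largest eigenvalue and singular value. We use the standard inequality [8, Section 3.3]

$$\sigma_j(XMY)\le\|X\|\,\sigma_j(M)\,\|Y\|, \tag{3.1}$$

valid for all $N\times N$ matrices $X$, $M$, $Y$.

**Theorem 3.1.** *Let $\hat Q$ be obtained from $Q$ by replacing $\omega_1$ and $\omega_m$ by 1 and keeping the other parameters. Then*

$$0\le\lambda_j(\hat Q)\le\lambda_j(Q),\qquad j=1,\dots,N.$$

**Proof.** As in (2.6), the new forward sweep is $\hat S=E_mSE_1$. By (3.1),

$$\lambda_j(\hat Q)=\sigma_j(\hat S)^2\le\sigma_j(S)^2=\lambda_j(Q).\qquad\square$$

For two partitions, the choice $\omega_1=\omega_2=1$ therefore minimizes all the eigenvalues at once, even among unequal parameters. For three partitions, as in [10, Section 4.2], only the middle parameter needs to be tuned to minimize the spectral radius.

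The middle parameter need not be optimal at 1. To see this we use the matrix

$$A=\begin{bmatrix}1&0&0\\1&1&0\\1&0&1\end{bmatrix},$$

which we recall from [3] as an example showing that Theorem 2.3 fails for three blocks. Take each row as a block, with $\omega_1=\omega_3=1$ and $\omega_2=t$. Then

$$S=\begin{bmatrix}0&-t/4&-1/2\\0&1-t/2&0\\0&t/4&1/2\end{bmatrix},\qquad
Q=\begin{bmatrix}0&0&0\\0&t^2/8+(1-t/2)^2&t/4\\0&t/4&1/2\end{bmatrix}.$$

At $t=1$ the spectral radius is $(7+\sqrt{17})/16>11/16$, whereas at $t=2/3$ it is $2/3$.

## 4. Conclusions

An orthogonal projector absorbs its own relaxation. Applying this fact at both ends of the forward sweep gives $S(1)=E_2S(\omega)E_1$, and the optimality of $\omega=1$ for two partitions follows on taking norms. With more partitions, the argument shows that relaxing the first or last block cannot reduce the spectral radius of the symmetric iteration. The best parameters for the interior blocks may differ from 1.
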